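\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{model}[theorem]{Model}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}

\newcommand{\HH}{\mathcal H}
\newcommand{\RR}{\mathbb R}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\sort}{\operatorname{sort}}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\newcommand{\NF}{\mathcal N_{\mathcal F}(\HH,\HH)}

\title{Approximating Maximally Monotone Operators\\
with Isometries and Sorting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the universal approximation theorem of Pesquet,
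Repetti, Terris, and Wiaux, according to which the resolvent of a stationary
maximally monotone operator (MMO) can be approximated on compact sets by firmly
nonexpansive neural networks (NNs). The proof rests on one identity between
squared distances. This identity shows that, once auxiliary coordinates have
been appended, a nonexpansive map on a finite set is an isometry followed by
one sorting operation. An averaging device due to Murari, Furuya, and
Sch\"onlieb then makes the auxiliary input negligible. We need no
Stone--Weierstrass theorem, extension theorem, smoothing, or convex
optimization. The argument applies to every MMO on a Euclidean space and yields
networks whose weight norms have product at most one.
\end{abstract}

\section{Introduction}

Many image recovery tasks are modeled by an inclusion
\begin{equation}\label{e:incl}
0\in\nabla f(x)+A(x),
\end{equation}
where the smooth convex function $f$ measures the fit to the observations and
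the maximally monotone operator (MMO) $A$ carries the prior information.
Splitting algorithms access $A$ through its resolvent. Plug-and-play methods put
a neural network (NN) in the place of this resolvent, and they retain the usual
convergence guarantees if the network is itself the resolvent of an MMO. One
would like to know that this constraint leaves the model expressive enough.
Pesquet, Repetti, Terris, and Wiaux \cite[section~2.4]{PRTW} proved that it
does, for a class of MMOs which they call stationary.

The task is to approximate a nonexpansive map on $\RR^K$ by a nonexpansive NN.
The obstacle is that $K$ scalar nonexpansive networks, placed side by side, are
in general only $\sqrt K$-Lipschitzian. In \cite{PRTW}, stationarity provides a
basis in which each component of the map is controlled by its own seminorm. The
kernel of each seminorm is factored out, the corresponding scalar networks are
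shown to form a lattice, the restricted Stone--Weierstrass theorem of
\cite{ALG} is applied, and the components are reassembled.

Other routes pass through extension theorems or through approximation of
derivatives. Brehm's theorem \cite{Brehm} extends nonexpansive finite data to a
piecewise isometry, and continuous piecewise affine functions can be represented
by NNs \cite{ABMM}. Eckstein \cite{Eck} treats scalar functions by combining
smoothing with theorems on the simultaneous approximation of a function and its
gradient. Nonexpansive piecewise affine approximation on triangulations is
studied in \cite{BCN}, and the approximation of MMOs in the sense of graph
convergence in \cite{FKY}.

The closest works are two recent papers showing that every nonexpansive map
between Euclidean spaces can be approximated by NNs with nonexpansive layers.
They imply that stationarity is superfluous. Goujon \cite{Gou} moves finitely
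many samples through a chain of proximity operators, approximates each of these
by a projection onto an epigraph, and approximates that projection by anchored
iterations. Murari, Furuya, and Sch\"onlieb \cite{MFS} proceed in four steps.
They start from the explicit Kirszbraun extension of \cite{ALM}, and rewrite it
by Fenchel conjugation in terms of a reflected proximity operator. From the
Karush--Kuhn--Tucker (KKT) conditions of a quadratic program, they then derive a
map that returns the right output when supplied with the right auxiliary state,
and leaves this state unchanged. Finally, they remove the need for that state by
averaging.

Our contribution is to replace the first three of these steps by the expansion
of one square, in Proposition~\ref{p:key}. The fourth step is taken from
\cite[Propositions~3.2 and~3.3]{MFS} and is proved again here in a few lines.
The outcome is a self-contained proof of the theorem of \cite{PRTW} by
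elementary Euclidean geometry. The additional generality of our statement is
already available from \cite{Gou,MFS}, so our claim concerns only the proof.

Section~\ref{s:models} sets out the operators and networks under consideration.
The proof occupies section~\ref{s:proof}, and section~\ref{s:concl} concludes.

\medskip
\noindent\textbf{Notation}: We set $\HH=\RR^K$. All spaces, including products,
carry the Euclidean inner product $\scal{\cdot}{\cdot}$ and norm $\|\cdot\|$.
For a linear operator $W$, we write $\|W\|$ for its spectral norm and $W^*$ for
its adjoint. The resolvent of $A\colon\HH\to2^{\HH}$ is $J_A=(\Id+A)^{-1}$,
which means that $p\in J_A(x)$ if and only if $x-p\in A(p)$. Nonexpansive means
$1$-Lipschitzian.

\section{Operator and network models}\label{s:models}

\subsection{Maximally monotone and stationary operators}

By the classical characterization of Minty
\cite[Corollary~23.9 and Proposition~4.4]{BC}, an operator
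$A\colon\HH\to2^{\HH}$ is an MMO exactly when
\begin{equation}\label{e:minty}
J_A=\frac{\Id+Q}{2}\quad\text{for some nonexpansive } Q\colon\HH\to\HH .
\end{equation}
We use nothing else about MMOs, and the reader may take \eqref{e:minty} as their
definition.

In \cite{PRTW}, $A$ is called \emph{stationary} if $Q=2J_A-\Id$ is a map from
$\HH$ to $\HH$ and there are linear forms $(\Pi_k)_{1\le k\le K}$ and positive
semidefinite matrices $(\Omega_k)_{1\le k\le K}$ such that
$\sum_k\Pi_k^*\Pi_k=\Id$, $\|\sum_k\Omega_k\|\le1$, and
\[
|\Pi_k(Q(x)-Q(x'))|^2\le\scal{x-x'}{\Omega_k(x-x')}
\]
for all $k$, $x$, and $x'$. Adding these $K$ inequalities gives
\eqref{e:minty}, so stationary operators are covered by what follows.

\subsection{Sorting networks}

We adopt the network model of \cite{PRTW}.

\begin{model}\label{m:nn}
A feedforward NN is a composition of finitely many layers
$x\mapsto R_m(W_mx+b_m)$, $1\le m\le M$, where $W_m$ is a matrix, $b_m$ is a
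vector, and the activation operator $R_m$ is drawn from a dictionary
$\mathcal F$. The class $\NF$ consists of those networks which are nonexpansive
maps from $\HH$ to $\HH$.
\end{model}

\begin{assumption}\label{a:dict}
The dictionary $\mathcal F$ contains the identity and the operator that sorts
coordinates within blocks of size two.
\end{assumption}

Permutations of the coordinates can be absorbed in the weights and biases. We may
therefore write the sorting operator as
\[
\sort_n\colon\RR^n\times\RR^n\to\RR^n\times\RR^n\colon
(u,v)\mapsto(\min\{u,v\},\max\{u,v\}),
\]
with componentwise minimum and maximum. It is nonexpansive: in the orthonormal
coordinates $(v+u)/\sqrt2$ and $(v-u)/\sqrt2$, it keeps the first vector and
takes the componentwise absolute value of the second.

\section{Proof of universal approximation}\label{s:proof}

\subsection{Interpolation with auxiliary coordinates}

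We begin with a familiar fact of Euclidean geometry.

\begin{lemma}\label{l:iso}
Let $(p_i)_{1\le i\le N}$ and $(p_i')_{1\le i\le N}$ be points of $\RR^d$ with
$\|p_i-p_j\|=\|p'_i-p'_j\|$ for all $i,j$. Then there is an affine isometry $U$
of $\RR^d$ such that $U(p_i)=p'_i$ for every $i$.
\end{lemma}

\begin{proof}
After translations, $p_1=p'_1=0$. By polarization,
$\scal{p_i}{p_j}=\scal{p'_i}{p'_j}$ for all $i,j$. Hence
$\sum_i\alpha_ip_i\mapsto\sum_i\alpha_ip'_i$ is a well-defined linear isometry
between the spans of the two families. Complete it by any linear isometry
between their orthogonal complements, which have the same dimension.
\end{proof}

A nonexpansive map shortens the squared distances between sample points by
certain nonnegative amounts. The key observation is that one sorting operation
can produce any prescribed family of such losses.

\begin{proposition}\label{p:key}
Let $(x_i)_{1\le i\le N}$ and $(q_i)_{1\le i\le N}$ be points of $\HH$ with
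$\|q_i-q_j\|\le\|x_i-x_j\|$ for all $i,j$. Then there exist vectors
$s_i\in\RR^{2N}$ and an affine isometry $U$ of $\HH\times\RR^{2N}$ such that the
nonexpansive map $T=(\Id\times\sort_N)\circ U$ satisfies
\begin{equation}\label{e:key}
(\forall i\in\{1,\dots,N\})\qquad T(x_i,s_i)=(q_i,s_i).
\end{equation}
\end{proposition}

\begin{proof}
The matrix with entries
\[
a_{ij}=\tfrac14\big(\|x_i-x_j\|^2-\|q_i-q_j\|^2\big)\ge0
\]
is symmetric and has zero diagonal. Let $a_i\in\RR^N$ be its $i$th row, and let
$e_i$ be the $i$th canonical basis vector of $\RR^N$. Set
\[
t_i=(e_i,a_i),\qquad s_i=\sort_N(t_i)=(0,\,e_i+a_i).
\]
The last equality holds because $e_i$ and $a_i$ are nonnegative and have
disjoint supports. Since $\scal{e_i-e_j}{a_i-a_j}=-2a_{ij}$, expanding the
square gives $\|s_i-s_j\|^2=\|t_i-t_j\|^2-4a_{ij}$, that is,
\begin{equation}\label{e:identity}
\|x_i-x_j\|^2+\|s_i-s_j\|^2=\|q_i-q_j\|^2+\|t_i-t_j\|^2 .
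\end{equation}
By Lemma~\ref{l:iso}, some affine isometry $U$ maps every $(x_i,s_i)$ to
$(q_i,t_i)$. Sorting then turns $t_i$ into $s_i$.
\end{proof}

\subsection{The approximation theorem}

In \eqref{e:key} the vector $s_i$ is returned intact, so it can serve for many
copies of $x_i$ in succession. When the copies are numerous, replacing $s_i$ by
$0$ hardly changes the mean of the outputs. This is the averaging idea of
\cite{MFS}, and it completes the argument.

\begin{theorem}\label{t:main}
Let $A\colon\HH\to2^{\HH}$ be an MMO, stationary or not, and let $\mathcal F$
satisfy Assumption~\ref{a:dict}. Let $S\subset\HH$ be compact and let
$\epsilon>0$. Then there is a network $Q_\epsilon\in\NF$, with
$\|W_1\|\cdots\|W_M\|\le1$, such that the MMO $A_\epsilon$ with resolvent
$(\Id+Q_\epsilon)/2$ has the following properties.
\begin{enumerate}
\item\label{t:i} $\|J_A(x)-J_{A_\epsilon}(x)\|\le\epsilon$ for all $x\in S$.
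\item\label{t:ii} Whenever $y\in A(x)$ and $x+y\in S$, one can find
$x_\epsilon\in\HH$ and $y_\epsilon\in A_\epsilon(x_\epsilon)$ with
$\|x-x_\epsilon\|\le\epsilon$ and $\|y-y_\epsilon\|\le\epsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume that $S\ne\varnothing$. Let $Q$ be as in \eqref{e:minty}, and
choose $x_1,\dots,x_N\in S$ such that every point of $S$ lies within
$\epsilon/2$ of one of them. Apply Proposition~\ref{p:key} with $q_i=Q(x_i)$,
and fix an integer $L\ge1$ such that $\|s_i\|\le\epsilon\sqrt L$ for every $i$.

For $1\le\ell\le L$, let $T_\ell$ act on
$(z_1,\dots,z_L,s)\in\HH^L\times\RR^{2N}$ by applying $T$ to the pair
$(z_\ell,s)$ and keeping the other blocks. Then
$\Phi=T_L\circ\dots\circ T_1$ is nonexpansive and, by \eqref{e:key},
\begin{equation}\label{e:Phi}
\Phi(x_i,\dots,x_i,s_i)=(q_i,\dots,q_i,s_i).
\end{equation}
Define
\[
Q_\epsilon=P\circ\Phi\circ E,\quad\text{where}\quad
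Ex=(x,\dots,x,0),\quad
P(z_1,\dots,z_L,s)=\frac1L\sum_{\ell=1}^Lz_\ell .
\]
Since $\|E\|=\sqrt L$ and $\|P\|=1/\sqrt L$, the map $Q_\epsilon$ is
nonexpansive on $\HH$.

To see that $Q_\epsilon$ fits Model~\ref{m:nn}, note that $T_\ell$ is an affine
isometry followed by the map $(z,u,v)\mapsto(z,\sort_N(u,v))$, where
$z\in\HH^L$. Sorting fixes pairs of equal numbers, so this map equals
$D^*\circ\sort_{KL+N}\circ D$, where $D$ is the linear isometry
$(z,u,v)\mapsto\big((z/\sqrt2,u),(z/\sqrt2,v)\big)$. Thus $Q_\epsilon\in\NF$.
All its linear factors other than $E$ and $P$ have norm one, which gives the
bound on the weights.

\ref{t:i}: Let $x\in S$ and choose $i$ with $\|x-x_i\|\le\epsilon/2$. By
\eqref{e:Phi}, we have $q_i=P\Phi(x_i,\dots,x_i,s_i)$. Therefore
\[
\|Q_\epsilon(x)-q_i\|
\le\frac{\|(x-x_i,\dots,x-x_i,-s_i)\|}{\sqrt L}
\le\|x-x_i\|+\frac{\|s_i\|}{\sqrt L}\le\frac{3\epsilon}2 .
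\]
Since also $\|Q(x)-q_i\|\le\epsilon/2$, we obtain
$\|J_A(x)-J_{A_\epsilon}(x)\|=\frac12\|Q(x)-Q_\epsilon(x)\|\le\epsilon$.

\ref{t:ii}: Here $x=J_A(x+y)$. Set $x_\epsilon=J_{A_\epsilon}(x+y)$ and
$y_\epsilon=x+y-x_\epsilon$. Then $y_\epsilon\in A_\epsilon(x_\epsilon)$, and
\ref{t:i} gives $\|y-y_\epsilon\|=\|x-x_\epsilon\|\le\epsilon$.
\end{proof}

\begin{remark}
The operator with resolvent $(\Id+Q_\epsilon)/2$ is
$A_\epsilon=(\Id+Q_\epsilon)^{-1}\circ(2\Id)-\Id$. In \cite{PRTW} it is written
$2(\Id+Q_\epsilon)^{-1}-\Id$. The theorem also holds if that expression is read
literally. Indeed, $\widehat Q_\epsilon\colon x\mapsto Q_\epsilon(2x)/2$ belongs
to $\NF$, and the resolvent of $2(\Id+\widehat Q_\epsilon)^{-1}-\Id$ maps $x$ to
$x/2+\widehat Q_\epsilon(x/2)=(x+Q_\epsilon(x))/2$.
\end{remark}

\begin{remark}\leavevmode
\begin{enumerate}
\item If $p_i=J_A(x_i)$ and $u_i=x_i-p_i\in A(p_i)$, then
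$a_{ij}=\scal{p_i-p_j}{u_i-u_j}$. The sign condition used in
Proposition~\ref{p:key} is thus exactly the monotonicity of $A$ on the samples.

\item Proposition~\ref{p:key} was suggested by \cite[Proposition~3.1]{MFS}. Up
to a constant factor, $e_i$ and $a_i$ are the values at the $i$th sample of the
KKT multiplier and the slack vector used there. Identity \eqref{e:identity}
shows that these values suffice, so that the extension, the convex potential,
and the quadratic program can all be discarded. Reading an isometry off an
identity between inner products is a standard device in Nevanlinna--Pick
interpolation, known as the lurking isometry argument \cite{AM}.

\item If $S$ has diameter $\delta$, a volume comparison allows
$N\le(1+4\delta/\epsilon)^K$, and we have $\|s_i\|^2\le1+N\delta^4/16$. For
fixed $S$ and $K$, the depth $L+1$ and the width $2(KL+N)$ can therefore be
taken to be $O(\epsilon^{-K-2})$ as $\epsilon\to0$. This is the order obtained
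in \cite{MFS}.
\end{enumerate}
\end{remark}

\section{Conclusion}\label{s:concl}

We have derived the universal approximation theorem of \cite{PRTW} from the
distance identity \eqref{e:identity} and an average. The network repeats a
single block, made of an isometry and a sorting operation, which is computed
from finitely many samples of the resolvent by linear algebra. Since the
components of the operator are never treated separately, stationarity plays no
role. The size of the construction grows exponentially with $K$, so it is an
existence result and does not replace training at the scale of images.

\begin{thebibliography}{99}

\bibitem{AM} J.~Agler and J.~E. McCarthy, \emph{Pick Interpolation and Hilbert
Function Spaces}, American Mathematical Society, 2002.

\bibitem{ALG} C.~Anil, J.~Lucas, and R.~Grosse, \emph{Sorting out Lipschitz
function approximation}, in Proc. ICML, 2019; arXiv:1811.05381.

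\bibitem{ABMM} R.~Arora, A.~Basu, P.~Mianjy, and A.~Mukherjee,
\emph{Understanding deep neural networks with rectified linear units}, in Proc.
ICLR, 2018.

\bibitem{ALM} D.~Azagra, E.~Le~Gruyer, and C.~Mudarra, \emph{Kirszbraun's
theorem via an explicit formula}, Canad. Math. Bull., 64 (2021), pp.~142--153.

\bibitem{BC} H.~H. Bauschke and P.~L. Combettes, \emph{Convex Analysis and
Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.

\bibitem{BCN} K.~Bredies, J.~Chirinos-Rodr\'iguez, and E.~Naldi, \emph{Learning
firmly nonexpansive operators}, arXiv:2407.14156, 2024.

\bibitem{Brehm} U.~Brehm, \emph{Extensions of distance reducing mappings to
piecewise congruent mappings on $\RR^m$}, J. Geom., 16 (1981), pp.~187--193.

\bibitem{Eck} S.~Eckstein, \emph{Lipschitz neural networks are dense in the set
of all Lipschitz functions}, arXiv:2009.13881, 2020.

\bibitem{FKY} T.~Furuya, Y.~Korolev, and T.~Yaguchi, \emph{Approximation of
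maximally monotone operators: A graph convergence perspective},
arXiv:2605.12301, 2026.

\bibitem{Gou} A.~Goujon, \emph{Universality of certifiably 1-Lipschitz ReLU
networks}, arXiv:2611.37762, 2026.

\bibitem{MFS} D.~Murari, T.~Furuya, and C.-B. Sch\"onlieb, \emph{Universal
approximation by 1-Lipschitz networks: The vector-valued case},
arXiv:2612.03560, 2026.

\bibitem{PRTW} J.-C. Pesquet, A.~Repetti, M.~Terris, and Y.~Wiaux,
\emph{Learning maximally monotone operators for image recovery}, SIAM J. Imaging
Sci., 14 (2021), pp.~1206--1237; arXiv:2012.13247.

\end{thebibliography}

\end{document}
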